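# Ackermann Floors for Individual Credit in Sequential Multi-Agent Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

When a team is told only whether it won, each actor must learn from the effect of its own action on the chance of winning. Bui, Mai and Nguyen proved that this individual-credit signal has a floor independent of team size when the outcome is a read-once AND/OR formula and the actors observe nothing. Their floor is exponential in the width $k$ of the winning coalitions. We ask what remains when actors observe earlier play. A floor independent of team size survives for every monotone outcome and every information structure, but its order is $1/\mathsf A(k\pm O(1))$, where $\mathsf A$ is Ackermann's function. The collapse occurs for read-once outcomes, one-bit observations, constant success probability and policies arbitrarily close to uniform. It also occurs when actors only watch their teammates. On the one-bit examples, exact policy gradient and natural policy gradient with a fixed step size stall for Ackermann-many steps. The cause is compensation between actors: if good earlier actions never discourage later ones, the floor is again exponential.

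## 1 Introduction

In a cooperative task with a terminal win or loss, an actor improves by comparing the team's chances after each of its actions. In a large team most of these differences are tiny. Learning then depends on whether their total stays away from zero as the team grows.

Bui, Mai and Nguyen (2025, Theorem 2) give such a guarantee. Suppose the outcome is a read-once AND/OR formula whose minimal winning coalitions have at most $k$ members. Let the actors choose their helpful actions independently, each with probability at least $\rho$, and let the success probability be $\mu\le1/2$. Then the total signal is at least of order $k\rho^{k-1}\mu$, whatever the team size.

The actors in that theorem are blind. In the same paper's algorithm and local-credit bound, actors move over many stages and respond to what they see. This raises the question we study: **does the signal floor survive observation, and how large is it then?**

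Observation might seem only to help. With no hidden state and full knowledge of earlier play, the signal equals $\mu(1-\mu)$, the whole variance of the outcome. Partial observation behaves differently. If later actors ease off after a helpful action, they cancel its apparent benefit. Their own advantages can be cancelled in turn by actors who come after them. The floor is governed by how long such a chain can be made.

We make three contributions:

- **A floor for every information structure.** For all monotone outcomes of width $k$, the signal is at least $1/\mathsf A(k+O(1))$. Coalitions may overlap and observations are unrestricted.
- **A matching construction.** Read-once tasks with one-bit observations have signal at most $1/\mathsf A(k-O(1))$. Hence no floor independent of team size has a primitive recursive reciprocal.
- **Consequences for learning.** Exact gradient methods stall on these tasks for Ackermann-many steps. Monotone responses exclude the phenomenon and restore a floor of order $\rho^{2k}$.

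## 2 Related work

**Credit signals in teams.** The closest result is the blind read-once floor of Bui, Mai and Nguyen (2025), from which we take the signal and the width parameter. For blind actors, the signal is the first-level Fourier weight (O'Donnell, 2014). Deshmukh et al. (2026) separate direct and indirect effects in order to estimate advantages in sequential teams. We determine how completely these effects can cancel. That one actor's action can change what another observes is the central difficulty of nonclassical team theory (Witsenhausen, 1968; Ho and Chu, 1972).

**Vanishing policy gradients.** Agarwal et al. (2021) construct gradients exponentially small in the horizon by making reward hard to reach. Li et al. (2023) prove exponential convergence times for softmax policy gradient. Decentralized policy classes can have suboptimal critical points (DeWeese and Qu, 2026). In our examples reward is frequent, every action is explored, and no interior critical point exists.

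**Sunflowers and fast-growing bounds.** Replacing a sunflower by its core goes back to Erdős and Rado (1960) and Razborov (1985); Gopalan, Meka and Reingold (2013) use it to sparsify DNFs. We need an error that is small relative to the size of the approximator, as in strong regularity (Alon et al., 2000). Our count of refinement steps is a standard controlled-descent argument (Figueira et al., 2011). Our observation rules generate sources of the type studied by Santha and Vazirani (1986). We select a mixture of them by minimax, as Hart and Schmeidler (1989) do for correlated equilibria. To our knowledge, the cancellation chain and the resulting floor are new.

## 3 Sequential teams with terminal outcomes

Actors $1,\dots,n$ act once each, in this order. A hidden state $\omega$ with finitely many values is drawn first and carries all of the environment's randomness. Actor $i$ sees
$$O_i=o_i(\omega,A_1,\dots,A_{i-1})$$
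and then chooses $A_i\in\{0,1\}$, with conditional probability $P_i=p_i(O_i)\in(0,1)$ of choosing $1$. Simultaneous actors simply do not observe one another. Write $\xi_i=A_i-P_i$.

The outcome $Y$ is a nonconstant monotone Boolean function of the actions, and $\mu=\mathbb EY$. A *coalition* is a minimal set of actors who force $Y=1$ by all choosing $1$. The *width* is the largest size of a coalition. The outcome is *read-once* if it is an AND/OR formula in which each actor appears at most once.

**Signal.** Let $q_i^\star(o,b)=\mathbb E[Y\mid O_i=o,A_i=b]$ be the ideal local value, and let $a_i(o)=q_i^\star(o,1)-q_i^\star(o,0)$. Define
$$
\mathcal C=\sum_i\mathcal C_i,\qquad
\mathcal C_i=\mathbb E\operatorname{Var}\big(q_i^\star(O_i,A_i)\mid O_i\big)
=\mathbb E\big[P_i(1-P_i)\,a_i(O_i)^2\big].
\tag{1}
$$
For blind actors this is the signal of Bui, Mai and Nguyen.

Give each actor a separate logit $\theta_{i,o}$ for each observation of positive probability. The scores $\xi_i\mathbf 1\{O_i=o\}$ are orthogonal, so the trajectory Fisher matrix $\mathcal I$ is diagonal. The gradient $g=\nabla_\theta\mu$ satisfies
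$$
g_{i,o}=\mathbb E[Y\xi_i\mathbf 1\{O_i=o\}]=\mathcal I_{i,o}\,a_i(o),\qquad
\mathcal I_{i,o}=\Pr(O_i=o)\,p_i(o)(1-p_i(o)).
\tag{2}
$$
Thus $\mathcal C=g^\top\mathcal I^{-1}g$ is the rate at which natural gradient flow (Kakade, 2001) increases $\mu$. Cauchy–Schwarz also gives
$$
|\mathbb E[Y\xi_i]|\le\tfrac12\sqrt{\mathcal C_i}.
\tag{3}
$$

**Floor.** For $0<\rho\le1/2$, let $\mathcal C_*(k,\rho)$ be the infimum of $\mathcal C$ over all teams of any size with
$$\text{width at most }k,\qquad \rho\le p_i(o)<1,\qquad \mu\le1/2.$$

**Growth scale.** We use the fast-growing hierarchy
$$
F_0(x)=x+1,\qquad F_{h+1}(x)=F_h^{\,x}(x),\qquad \mathsf A(h)=F_h(2),
$$
where the superscript denotes iteration. For $x\ge1$, $F_h(x)$ is nondecreasing in both arguments, and $F_2(x)=x2^x$. The function $\mathsf A$ is a version of Ackermann's function and eventually exceeds every primitive recursive function. Its first values are $3,4,8,2048$, and the next exceeds a tower of $2048$ twos.

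## 4 How much local signal survives observation

### 4.1 The order of the floor

**Theorem 1 (Sharp floor under observation).** *For every $0<\rho\le1/2$ there is an integer $c$ such that, for all $k\ge c$,*
$$
\boxed{\frac1{\mathsf A(k+c)}\le\mathcal C_*(k,\rho)\le\frac1{\mathsf A(k-c)}.}
$$
*Both inequalities remain true if the infimum is restricted to read-once outcomes and to either of the following classes:*

1. *every actor observes a single bit;*
2. *there is no hidden state, and every actor observes a fixed subset of the earlier actions.*

Each additional coalition member therefore costs one level of the fast-growing hierarchy, up to a bounded shift. The next two subsections state the two sides separately. Appendix C.3 combines them.

### 4.2 A floor for every information structure

**Theorem 2 (Universal floor).** *Let $0<\rho\le1/2$ and $R=\lceil4k^2\rho^{-k-1}\rceil$. Every team of width at most $k$ with $\rho\le p_i(o)<1$ and $\mu\le1/2$ satisfies*
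$$
\boxed{\mathcal C\ge\exp\big(-F_{k+2}(R)\big).}
$$

The last relevant actor has nobody to cancel its advantage. Working backward from that actor gives $\mathcal C\ge(1-\mu)^2\rho^{2n}$, which depends on team size. To remove $n$, we approximate $Y$ by a function of $m$ actors with error below $\rho^m/4$. The Ackermann bound comes from finding an approximator this accurate relative to its own size. Appendix A gives the proof.

### 4.3 Cancellation by one-bit cues

**Theorem 3 (Ackermann-small signal).** *Fix $0<p_-<p_+<1$. There is an integer $c$ with the following property. For all integers $k\ge c$ and $c\le L\le\mathsf A(k-c)$, there is a team of $n\le cL^2$ actors with a read-once outcome of width at most $k$ such that:*

- *actor $i$ observes a cue $O_i\in\{-,+\}$ and chooses $1$ with probability $p_{O_i}$;*
- *each value of each cue has probability at least $1/(8n)$;*
- *$1/16\le\mu<1/2$, and*

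$$
\boxed{\mathcal C\le e^{-L}.}
$$

The probabilities $p_\pm$ may be arbitrarily close to $1/2$. In terms of team size, the signal is $\exp(-\Omega(\sqrt n))$ while the width grows only as the inverse Ackermann function of $n$.

The team consists of at most $L$ successive blocks. When a block plays a particular pattern, the cues tell the next block to ease off, which cancels the first block's advantages. The responding block acquires advantages of its own, but they are smaller because each member is rarely pivotal. Repeating this leaves only an exponentially small remainder.

Width limits the depth to which blocks can be nested in one formula. A block of size $\ell$ can host order $\ell$ further blocks. Each level of nesting therefore iterates the attainable chain length while adding one to the width. Appendix B makes this precise.

**Corollary 4 (Stalled policy gradients).** *The constant in Theorem 3 can be chosen so that the following holds. Start at the policy of that theorem and run exact policy gradient or exact natural policy gradient,*
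$$
\theta^{s+1}=\theta^s+\eta\nabla\mu(\theta^s)
\qquad\text{or}\qquad
\theta^{s+1}=\theta^s+\eta\,\mathcal I(\theta^s)^{-1}\nabla\mu(\theta^s),
$$
*with any $\eta>0$. Then $|\mu(\theta^s)-\mu(\theta^0)|\le e^{-L/2}$ for all $s\le L/(16\eta)$.*

Taking $L=\mathsf A(k-c)$ gives Ackermann-many steps, although any one coalition could force a win. The corollary concerns exact, unnormalized updates. Noisy or normalized updates may leave the plateau sooner.

The cues need not come from the environment. Teammates who do not appear in the outcome can generate them while receiving almost no signal themselves.

**Proposition 5 (Cues generated by the team).** *For every team in Theorem 3 and every $\varepsilon>0$, there is a larger team with the same outcome function, no hidden state, success probability below $1/2$ and signal at most $\mathcal C+\varepsilon$. Each of its actors observes a fixed subset of earlier actions and uses only the probabilities $p_-$ and $p_+$.*

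Appendix C proves both statements.

### 4.4 Responses that keep an exponential floor

Say that responses are *monotone* if, for each fixed $\omega$, every $P_i$ is a nondecreasing function of the earlier actions. This includes all teams whose observations depend only on the hidden state.

**Proposition 6 (Monotone responses).** *If responses are monotone, the width is at most $k$, and $\rho\le p_i(o)<1$ with $\rho\le1/2$, then*
$$\mathcal C\ge3\rho^{2k}(1-\mu)^2.$$

The exponent cannot be improved, since a single blind coalition at probability $\rho$ has $\mathcal C=k\rho^{2k-1}(1-\rho)$. Correlation and partial observation alone therefore do not cause the collapse. It requires actors who ease off in response to helpful actions. The proof is in Appendix A.4.

## 5 Conclusion

The individual-credit signal of a monotone task has a floor independent of team size under every information structure. Its worst-case order is exponential in coalition width for blind or monotonically responding actors, and Ackermannian in general. A credit certificate that requires errors below $\sqrt{\mathcal C}$, such as the calibrated-direction certificate of Bui, Mai and Nguyen, thus needs an assumption on responses to be uniformly useful for observing actors.

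These are worst-case statements about separately parameterized logits, and the construction has large constants. We do not know whether the collapse persists when each actor sees only a bounded number of teammates' actions, or whether training from a uniform policy reaches such plateaus.

### Reproducibility statement

No result relies on experiments or computation. The appendices are self-contained apart from the minimax theorem and Hoeffding's inequality.

## Appendix A: Proofs of the signal floors

Throughout this appendix, $0<\rho\le1/2$ and $\rho\le P_i<1$. We realize the actions as $A_i=\mathbf 1\{U_i\le P_i\}$, where the $U_i$ are independent uniform variables, independent of $\omega$.

### A.1 Working backward through a small set of actors

**Lemma 7 (Backward peeling).** *Let $f\ge Y$ be a monotone Boolean function that depends on at most $m$ actors. Then*
$$\sqrt{\mathcal C}\ge\rho^m(1-\mu)-\mathbb E[f-Y].$$

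*Proof.* It suffices to treat the case of exactly $m$ actors. Let $f_l$ be $f$ with the last $l$ of them set to $1$, and put $e_l=\mathbb E[f_l-Y]$. Then $f_l\ge Y$, $f_m\equiv1$ and $e_m=1-\mu$.

Let $i$ be the last actor still free in $f_l$. We can write $f_l=f_{l+1}-(1-A_i)D$, where $f_{l+1}$ and $D\in\{0,1\}$ depend only on actions before $i$. Hence
$$
\mathbb E[f_l\xi_i]=\mathbb E[DP_i(1-P_i)]\ge\rho\,\mathbb E[D(1-P_i)]=\rho(e_{l+1}-e_l).
$$
On the other hand, (3) and $\xi_i\le1-\rho$ give
$$
\mathbb E[f_l\xi_i]=\mathbb E[Y\xi_i]+\mathbb E[(f_l-Y)\xi_i]\le\tfrac12\sqrt{\mathcal C}+(1-\rho)e_l.
$$
Therefore $e_{l+1}\le(e_l+\frac12\sqrt{\mathcal C})/\rho$. Iterating and using $\sum_{l=1}^m\rho^{-l}\le2\rho^{-m}$ gives $1-\mu\le\rho^{-m}(e_0+\sqrt{\mathcal C})$. ∎

Taking $f=Y$ proves the bound $\mathcal C\ge(1-\mu)^2\rho^{2n}$ quoted in Section 4.2.

### A.2 An approximator that is accurate relative to its size

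**Lemma 8 (Strong approximation).** *Let $Y$ have width at most $k$, and let $R=\lceil4k^2\rho^{-k-1}\rceil$. There are an integer $N\ge1$ with $RN\le F_{k+2}(R)$ and a monotone Boolean $f\ge Y$, depending on at most $kN$ actors, such that*
$$\mathbb E[f-Y]\le\tfrac14\rho^{kN}.$$

*Proof.* We maintain a list $\mathcal S$ of sets with two properties. Every listed set lies inside some coalition, and every coalition contains some listed set. Start with the list consisting of $\emptyset$.

The *petals* of a listed set $S$ are the sets $Q\setminus S$, for coalitions $Q\supseteq S$. Let $N$ be the current length of the list and put $s=\lceil2kN\rho^{-k-1}\rceil$. Call $S$ *settled* if it is a coalition or has $s$ pairwise disjoint petals.

If some $S$ is unsettled, all its petals are nonempty. Let $Z$ be the union of a maximal family of disjoint petals. Then $Z$ meets every petal, and $|Z|\le k(s-1)\le RN/2$. *Expand* $S$ by replacing it with the sets $S\cup\{z\}$, $z\in Z$. Both properties of the list are preserved, and its new length is at most $RN$.

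Define the *rank* of $S$ to be $k-|S|$. Each expansion decreases $\sum_{S\in\mathcal S}(n+1)^{\operatorname{rank}S}$. The process therefore stops, with every listed set settled.

**Length of the final list.** Call $R|\mathcal S|$ the *counter*. One expansion takes a counter $y\ge R$ to at most $Ry\le y^2\le F_2(y)$.

We claim that any consecutive run of expansions of sets of rank at most $h$ takes a counter $x$ to at most $F_{h+2}(x)$. For $h=0$ the run is empty, because a listed set of rank zero is a coalition.

For the inductive step, consider a run with ranks at most $h+1$ that starts from a list of length $N=x/R$. It creates no set of rank $h+1$, so it contains at most $N$ expansions of that rank. They cut it into at most $N+1$ runs with ranks at most $h$. Since $2N+1\le x$, the final counter is at most
$$F_{h+2}^{\,2N+1}(x)\le F_{h+2}^{\,x}(x)=F_{h+3}(x).$$
This proves the claim. With $h=k$ and $x=R$, it gives $RN\le F_{k+2}(R)$ for the final length $N$.

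**Error.** Let $f=\bigvee_{S\in\mathcal S}\bigwedge_{i\in S}A_i$ for the final list. Then $f\ge Y$, and $f$ depends on at most $kN$ actors.

Suppose every member of a listed set $S$ chooses $1$, but $Y=0$. Then $S$ is not a coalition, and each of its $s$ disjoint petals contains an actor with $U_i>\rho$. The latter event has probability at most $(1-\rho^k)^s\le e^{-2kN/\rho}$. Hence
$$
\mathbb E[f-Y]\le Ne^{-2kN/\rho}\le Ne^{-2N}\rho^{kN}\le\tfrac14\rho^{kN},
$$
where we used $k/\rho\ge2$ and $e^{-1/\rho}\le\rho$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 7 to the function in Lemma 8, with $m=kN$. Since $\mu\le1/2$, we obtain $\sqrt{\mathcal C}\ge\rho^{kN}/4$. Thus
$$\log(1/\mathcal C)\le\log16+2kN/\rho\le RN\le F_{k+2}(R).\qquad∎$$

### A.4 Proof of Proposition 6

Define the full-history advantage
$$
\Delta_i=\mathbb E[Y\mid\omega,A_{<i},A_i=1]-\mathbb E[Y\mid\omega,A_{<i},A_i=0].
\tag{4}
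$$
Then $\mathbb E[Y\xi_i]=\mathbb E[P_i(1-P_i)\Delta_i]$. With monotone responses, raising $A_i$ while fixing the later uniforms can only raise later actions. Therefore $\Delta_i\ge0$.

We use the performance-difference argument of Kakade and Langford (2002). Take a coalition $i_1<\dots<i_m$, and force its members to choose $1$, one at a time in this order. The $l$-th change raises the success probability by the mean of $(1-P_{i_l})\Delta_{i_l}$ under the law in which the first $l-1$ members are forced. That law has density at most $\rho^{-(l-1)}$ with respect to the original one.

After all $m$ changes, success is certain. By (3) and Cauchy–Schwarz,
$$
1-\mu\le\sum_{l=1}^m\rho^{-l}\,\mathbb E[Y\xi_{i_l}]
\le\frac12\sum_{l=1}^m\rho^{-l}\sqrt{\mathcal C_{i_l}}
\le\frac{\rho^{-k}\sqrt{\mathcal C}}{2\sqrt{1-\rho^2}}.
$$
Finally, $4(1-\rho^2)\ge3$. ∎

## Appendix B: Proof of the cancellation theorem

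**Proof roadmap.** We first place a long sequence of blocks in a narrow read-once formula. Next we show that, for each linear functional of the gradient, some rule for assigning cues makes that functional almost nonpositive. The minimax theorem then yields one random rule under which the entire gradient is small.

### B.1 Constants

Put $q=\min(p_-,1-p_+)$. Choose an integer $M\ge4$ so large that $K=\exp(qM^2/2)$ satisfies
$$
K\ge e^4,\qquad q^{1+16M}\ge K^{-1/2}.
\tag{5}
$$
Set $u=4M^2$, so that $qu/4=2\log K$. For an integer $x_0\ge2$, define
$$
L_0=M^{x_0},\quad w=L_0^2,\quad \beta_\pm=p_\pm^{\,w},\quad
t=\Big\lceil\frac{4\log K}{\beta_+}\Big\rceil,\quad \delta=wt\beta_-.
$$
We have $t\beta_+\le4\log K+1$ and $\delta\le w(4\log K+1)(p_-/p_+)^w$. Since $w=L_0^2$, we can fix $x_0$ so large that
$$
2(wt\beta_++u)\le K^{L_0},\qquad
\delta\le K^{-L_0}\le\frac q{4K},\qquad
qe^{L_0}\ge56.
\tag{6}
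$$
In particular, $\delta<1/5$. All these constants depend only on $p_-$ and $p_+$.

### B.2 The formula

**Lemma 9 (Long shallow trees).** *For $h\ge0$ and $x\ge1$, there is a tree on the integer interval $[x,F_h(x))$ with root $x$ and height at most $h$, in which each vertex $y$ has at most $y$ children, all larger than $y$.*

*Proof.* For $h=0$, take a single vertex. For $h+1$, put $y_0=x+1$ and $y_{s+1}=F_h(y_s)$. Attach to $x$ the roots of the trees given by induction on $[y_s,y_{s+1})$, for $0\le s<x$. These trees end at $F_h^{\,x}(x+1)\ge F_{h+1}(x)$. Delete all vertices that are at least $F_{h+1}(x)$. What remains is a tree, because parents are smaller than their children. ∎

Let $d=k-1-wML_0$, and suppose $d\ge0$ and $ML_0\le L\le F_d(x_0)$. The hypotheses of Theorem 3 imply these conditions when $c\ge1+wML_0$, because $\mathsf A(k-c)\le F_d(2)\le F_d(x_0)$.

Take the tree of Lemma 9 on $[x_0,F_d(x_0))$, and keep the vertices $x$ with $M^x\le L$. The formula has two kinds of *nodes*. Each node has a *level* and is an OR of *slots*.

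- For each $L_0\le\ell\le L$, the **tribes node** $T_\ell$ has level $\ell$. It has $t\ell$ slots, each an AND of $w$ new actors.
- For each retained vertex $x$, the **hub** $G_x$ has level $\ell=M^x$ and $u\ell$ slots. Each slot contains one new actor, its *gate*. A slot is either *bare*, consisting of the gate alone, or the AND of the gate with one child node.

The children of $G_x$ are the hubs corresponding to the retained tree children of $x$, together with the existing nodes $T_\ell$ for $M^{x+1}\le\ell<M^{x+2}$. There are at most $x+M^{x+2}\le uM^x/2$ children, so at least half of the slots are bare. Every $T_\ell$ with $\ell\ge ML_0$ has exactly one parent. Define
$$
Y=G_{x_0}\wedge\bigwedge_{L_0\le\ell<ML_0}T_\ell.
\tag{7}
$$
We call the nodes displayed in (7) the *top factors*.

This formula is read-once. A coalition contains at most $d+1$ gates, at most $w$ actors from one tribes node below them, and $w$ actors from each other top factor. Its size is at most $d+1+wML_0=k$.

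By the actors of a hub we mean only its gates. Let the *block* $B_\ell$ consist of the actors of all nodes of level $\ell$. The blocks act in increasing order of level. Since $|B_\ell|\le(wt+u)\ell$, we have $n\le(wt+u)L^2$.

### B.3 Scripts and pivotal actors

A *script* $\sigma$ assigns each actor a cue as a function of the actions in earlier blocks. An actor with cue $r$ chooses $1$ with probability $p_r$. Write
$$g^\sigma_{i,r}=\mathbb E^\sigma[Y\xi_i\mathbf 1\{O_i=r\}].$$
The hidden state will be a random script. By (2), the gradient is then the corresponding average of the vectors $g^\sigma$.

An actor is *pivotal* if flipping its action, with all other actions fixed, changes $Y$. If no cue in $\sigma$ depends on $A_i$, conditioning on all the other actions gives
$$
g^\sigma_{i,r}=p_r(1-p_r)\Pr\nolimits^\sigma(O_i=r,\ i\text{ pivotal}).
\tag{8}
$$

For $i\in B_\ell$, put $s_i=\beta_+K^{-2\ell}$ if $i$ belongs to $T_\ell$, and $s_i=K^{-2\ell}$ if $i$ is a gate.

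**Lemma 10 (Rare pivotality).** *Suppose the actors of a node of level $\ell$ receive constant cues, and all of them outside a set $W$ of size at most $\ell$ receive $+$. Call a slot of this node clean if it avoids $W$ and has no child node. Then:*

1. *all clean slots are false with probability at most $K^{-2\ell}$;*
2. *every actor $i$ of the node satisfies $P_i(1-P_i)\Pr(i\text{ pivotal})\le s_i$.*

*Proof.* The actors of the node are independent. Discard any one slot. A tribes node still has at least $t\ell-\ell-1\ge t\ell/2$ clean slots. They are all false with probability at most
$$(1-\beta_+)^{t\ell/2}\le K^{-2\ell}.$$
A hub still has at least $u\ell/2-\ell-1\ge u\ell/4$ clean slots. They are all false with probability at most $e^{-qu\ell/4}=K^{-2\ell}$. This proves the first claim.

An actor can be pivotal only if all other slots of its node are false. In a tribes node, its $w-1$ partners must also choose $1$. That event is independent of the other slots and has probability at most $p_+^{w-1}$. Since $P_i(1-P_i)\le p_+$, the second claim follows. ∎

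We use four kinds of scripts.

- In $\sigma_+$, every cue is $+$.
- In $\sigma_-$, the actors of $T_{L_0}$ receive $-$ and all others receive $+$.
- In $\sigma_i$, actor $i$ receives $-$ and all others receive $+$.
- A *triggered* script is specified by a level $j<L$, a set $W\subseteq B_j$ of $j$ actors, and a cue $r_i$ and bit $b_i$ for each $i\in W$. Actor $i\in W$ receives $r_i$. On the event $\mathcal E=\{A_i=b_i\text{ for all }i\in W\}$, the actors of $T_{j+1}$ receive $-$. All other cues are $+$.

### B.4 Answering one linear test

Fix real coefficients $\lambda=(\lambda_{i,r})$ and write $|\lambda_i|=\max_r|\lambda_{i,r}|$. Let $m_\ell$ be the sum of the $\ell$ largest values of $|\lambda_i|$ in $B_\ell$. For a positive integer $N$, any $N\ell$ actors of $B_\ell$ have total weight at most $Nm_\ell$.

Choose $j$ to maximize $m_\ell K^{-\ell}$, and put $\kappa=m_jK^{-j}$. Then $m_\ell\le\kappa K^\ell$ for every $\ell$. By (6),
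$$
\sum_i|\lambda_i|s_i
\le(wt\beta_++u)\sum_{\ell\ge L_0}m_\ell K^{-2\ell}
\le2(wt\beta_++u)K^{-L_0}\kappa\le\kappa.
\tag{9}
$$

Under $\sigma_-$, equation (8) gives $0\le g^{\sigma_-}_{i,-}\le\beta_-$ for the actors of $T_{L_0}$. Their total contribution to $\langle\lambda,g^{\sigma_-}\rangle$ is at most $\delta m_{L_0}\le\kappa$. Lemma 10 covers all other actors, and it covers every actor under $\sigma_+$ and $\sigma_i$. Hence
$$
\langle\lambda,g^{\sigma_+}\rangle\le\kappa,\qquad
\langle\lambda,g^{\sigma_i}\rangle\le\kappa,\qquad
\langle\lambda,g^{\sigma_-}\rangle\le2\kappa.
\tag{10}
$$

**Lemma 11 (Compensating response).** *If $j<L$, some triggered script $\sigma$ satisfies $\langle\lambda,g^\sigma\rangle\le-6\kappa$.*

*Proof.* Let $W$ consist of the $j$ actors that define $m_j$. Choose $r_i$ with $|\lambda_{i,r_i}|=|\lambda_i|$. Set $b_i=1$ if $\lambda_{i,r_i}\ge0$, and $b_i=0$ otherwise. Let $\sigma$ be the resulting triggered script.

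Put $\Xi=\sum_{i\in W}\lambda_{i,r_i}\xi_i$. On $\mathcal E$, this variable is constant and at least $qm_j$.

Let $\sigma'$ agree with $\sigma$, except that $T_{j+1}$ always receives $+$. Under both scripts, the actors outside $T_{j+1}$ have the same product law. Let $D$ be the event that changing the value of the node $T_{j+1}$ changes $Y$. It depends only on those outside actors. Define
$$
\psi=\Pr(\mathcal E\cap D),\qquad \phi_\pm=(1-\beta_\pm)^{t(j+1)}.
$$
Thus $\phi_r$ is the probability that $T_{j+1}$ is false under cue $r$.

**The watched actors.** Condition on the actions outside $T_{j+1}$. Passing from $\sigma'$ to $\sigma$ lowers the conditional success probability by $(\phi_--\phi_+)\mathbf 1_{\mathcal E\cap D}$. By (8) and Lemma 10, applied under $\sigma'$, the contribution of $W$ is
$$
\mathbb E^\sigma[Y\Xi]
\le\mathbb E^{\sigma'}[Y\Xi]-\psi(\phi_--\phi_+)qm_j
\le\sum_{i\in W}|\lambda_i|s_i-\psi(\phi_--\phi_+)qm_j.
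$$

**The responding actors.** For an actor $i$ of $T_{j+1}$, equation (8) gives
$$
g^\sigma_{i,-}=p_-(1-p_-)\,\psi\,p_-^{w-1}(1-\beta_-)^{t(j+1)-1}\le\psi\beta_-\phi_-.
$$
These coordinates contribute at most
$$\psi\beta_-\phi_-\,wt\,m_{j+1}\le\psi\phi_-\delta Km_j.$$
Conditioning on the complement of $\mathcal E$ and applying Lemma 10 gives $0\le g^\sigma_{i,+}\le s_i$.

**All other actors.** Equation (8) and Lemma 10 apply directly, so each contributes at most $|\lambda_i|s_i$. Adding the three groups and using (9), we obtain
$$
\langle\lambda,g^\sigma\rangle\le\kappa-\psi m_j\big[(\phi_--\phi_+)q-\phi_-\delta K\big].
\tag{11}
$$

Now $\phi_+\le K^{-4(j+1)}$. Since $\beta_-\le\delta<1/5$,
$$\phi_-\ge e^{-2\beta_-t(j+1)}\ge e^{-2\delta(j+1)}\ge e^{-j}.$$
In particular, $\phi_+\le\phi_-/2$. Also $\delta K\le q/4$ by (6). The bracket in (11) is therefore at least $qe^{-j}/4$.

**The response matters often enough.** The hubs above $T_{j+1}$, if there are any, have levels that are distinct powers of $M$. Each level is at most $(j+1)/M<j$. These hubs therefore contain no actor of $W$, and their levels sum to at most $4j/M$. Together they have at most $4uj/M=16Mj$ gates.

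Consider three events:

1. $\mathcal E$ occurs. This has probability at least $q^j$.
2. In every hub above $T_{j+1}$, the gate leading toward $T_{j+1}$ is $1$ and all other gates are $0$. This has probability at least $q^{16Mj}$.
3. Every top factor that does not contain $T_{j+1}$ has a true slot that avoids $W$ and has no child node. By Lemma 10, this has probability at least $1-2\sum_{\ell\ge L_0}K^{-2\ell}\ge1/2$.

The three events involve disjoint sets of actors outside $T_{j+1}$, so they are independent. Together they imply $\mathcal E\cap D$. By (5),
$$\psi\ge\tfrac12q^{(1+16M)j}\ge\tfrac12K^{-j/2}.$$
Since $m_j=\kappa K^j$, the term subtracted in (11) is at least
$$
\frac q8\Big(\frac{\sqrt K}{e}\Big)^{j}\kappa\ge\frac q8e^{L_0}\kappa\ge7\kappa.\qquad∎
$$

### B.5 Proof of Theorem 3

Let $\nu$ be a distribution on the finite set consisting of $\sigma_+$ and all triggered scripts. Draw the hidden script as follows:

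- with probability $5/8$, use $\sigma_-$;
- with probability $1/8$, use $\sigma_i$ for a uniformly random actor $i$;
- with probability $1/4$, draw from $\nu$.

Denote the resulting gradient by $g(\nu)$. It is affine in $\nu$.

For every $\nu$, the second component gives each value of each cue probability at least $1/(8n)$. Under each $\sigma_i$, Lemma 10 shows that all top factors are true with probability at least $1/2$. Hence $\mu\ge1/16$. Under $\sigma_-$, success requires $T_{L_0}=1$, which has probability at most $tL_0\beta_-\le\delta$. Hence $\mu\le\frac58\delta+\frac38<\frac12$.

Fix $\lambda$ with $\|\lambda\|_1\le1$, and define $j$ and $\kappa$ as above. If $j<L$, concentrate $\nu$ on the script of Lemma 11. By (10),
$$\langle\lambda,g(\nu)\rangle\le\Big(\frac{10}8+\frac18-\frac64\Big)\kappa\le0.$$
If $j=L$, concentrate $\nu$ on $\sigma_+$. Then $\langle\lambda,g(\nu)\rangle\le2\kappa\le2K^{-L}$. The minimax theorem for bi-affine functions on compact convex sets gives
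$$
\min_\nu\|g(\nu)\|_\infty
=\max_{\|\lambda\|_1\le1}\ \min_\nu\ \langle\lambda,g(\nu)\rangle\le2K^{-L}.
$$

Take a minimizing $\nu$. Each of the $2n$ Fisher entries is at least $q^2/(8n)$, so
$$\mathcal C=g^\top\mathcal I^{-1}g\le64\,n^2q^{-2}K^{-2L}.$$
Since $n\le(wt+u)L^2$ and $K\ge e^4$, this is at most $e^{-L}$ once $L$ exceeds a constant. Choose $c$ to exceed that constant, $wt+u$ and $1+wML_0$. ∎

## Appendix C: Consequences of the construction

### C.1 Proof of Corollary 4

Let $\mathcal I_0=\mathcal I(\theta^0)$, and let $\mathcal C$ be the signal at $\theta^0$. Write $\|v\|^2=v^\top\mathcal I_0v$, with dual norm $\|\cdot\|_*$. Consider the box $\|\theta-\theta^0\|_\infty\le1/(2n)$.

Within this box, every log action probability and every $\log[p_i(o)(1-p_i(o))]$ changes by at most $1/(2n)$. By (2), each Fisher entry changes by a factor of at most $e^{1/2}$. Thus $\frac12\mathcal I_0\preceq\mathcal I(\theta)\preceq2\mathcal I_0$.

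For any vector $v$,
$$
v^\top\nabla^2\mu\,v
=\mathbb E\Big[Y\Big(\sum_iv_{i,O_i}\xi_i\Big)^2\Big]
-\mathbb E\Big[Y\sum_iv_{i,O_i}^2P_i(1-P_i)\Big].
$$
Both expectations lie in $[0,v^\top\mathcal I(\theta)v]$. On the box we therefore have $|v^\top\nabla^2\mu\,v|\le2\|v\|^2$, and hence
$$\|\nabla\mu(\theta)\|_*\le\sqrt{\mathcal C}+2\|\theta-\theta^0\|.$$

The Fisher matrices are diagonal with entries below one. From a point of the box, either update is therefore bounded coordinatewise by $2\eta|\mathcal I_0^{-1}\nabla\mu|$. Its norm is at most $2\eta\|\nabla\mu\|_*$.

Put $z_s=\sqrt{\mathcal C}+2\|\theta^s-\theta^0\|$. Whenever $\theta^s$ is in the box, $z_{s+1}\le(1+4\eta)z_s$. If $s\le L/(16\eta)$ and all earlier iterates are in the box, then
$$
z_s\le e^{4\eta s}e^{-L/2}\le e^{-L/4},\qquad
\|\theta^s-\theta^0\|_\infty\le\frac{\sqrt{8n}}q\,e^{-L/4}.
$$
Because $n\le(wt+u)L^2$, the last expression is below $1/(2n)$ once $c$ is large enough. By induction, all these iterates stay in the box. Taylor's theorem then gives
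$$
|\mu(\theta^s)-\mu(\theta^0)|
\le\sqrt{\mathcal C}\,\|\theta^s-\theta^0\|+\|\theta^s-\theta^0\|^2
\le z_s^2\le e^{-L/2}.\qquad∎
$$

### C.2 Proof of Proposition 5

Every cue value has positive probability, so $\mu$ and $\mathcal C$ are continuous in the law of $\omega$. After an arbitrarily small change, we may assume that $\omega$ is a function of $b$ independent fair bits.

Let $N$ be large, and add two kinds of actors that do not appear in $Y$.

- At the start, add $b$ groups of $N$ blind *seeds*, each using probability $p_+$. The parities of the groups replace the fair bits.
- Immediately before each original actor $i$, add $N$ *relays*. Each observes the seeds and the earlier original actors, computes the cue $O_i$, and uses probability $p_{O_i}$.

Original actor $i$ now observes only the vector $X_i$ of its own relays' actions. It uses $p_+$ if their mean exceeds $(p_-+p_+)/2$, and $p_-$ otherwise.

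For some $\zeta<1$, each parity is within $O(\zeta^N)$ of a fair bit, even given one seed's action. By Hoeffding's inequality, actor $i$ decodes its cue incorrectly with probability $O(\zeta^N)$, even given the history before its relays and one relay's action.

Seeds affect $Y$ only through the parities, and relays affect it only through the decoding. Every new actor therefore has advantage $O(\zeta^N)$ at each of its observations. There are $O(N)$ new actors, so their total signal tends to zero.

For an original actor $i$, the full-history advantage $\Delta_i$ in (4) depends only on $\omega$ and the earlier original actions. The advantage at its observation is $\mathbb E[\Delta_i\mid X_i]$. Given $O_i$, the vector $X_i$ is independent of $\Delta_i$. Since $P_i$ is a function of $X_i$, Jensen's inequality gives
$$
\mathbb E\big[P_i(1-P_i)\,\mathbb E[\Delta_i\mid X_i]^2\big]
\le\mathbb E\big[P_i(1-P_i)\,\mathbb E[\Delta_i\mid O_i]^2\big].
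$$
As $N\to\infty$, the joint law of $\omega$ and the original actions converges to its law in the original team, and $P_i=p_{O_i}$ with probability tending to one. The right side thus converges to the original $\mathcal C_i$, and the success probability converges to $\mu<1/2$. ∎

### C.3 Proof of Theorem 1

For $h\ge2$,
$$\mathsf A(h+1)=F_h(\mathsf A(h))\ge\mathsf A(h)\,2^{\mathsf A(h)}.$$
This implies $e^{\mathsf A(h)}\le\mathsf A(h+2)$. It also provides an integer $c'\ge2$, depending only on $\rho$, such that $R\le\mathsf A(k+c')$ for every $k\ge1$. Therefore
$$F_{k+2}(R)\le F_{k+c'}(\mathsf A(k+c'))=\mathsf A(k+c'+1).$$
Theorem 2 now gives $\mathcal C_*(k,\rho)\ge1/\mathsf A(k+c'+3)$. This lower bound also holds for every restricted class.

For the upper bound, apply Theorem 3 with $p_-=1/2$ and $p_+=3/4$, and call its constant $c''$. These probabilities are admissible for every $\rho\le1/2$. If $k\ge2c''$, then $L=\mathsf A(k-c'')\ge c''$. We obtain a read-once team with one-bit observations and
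$$\mathcal C\le e^{-L}<1/\mathsf A(k-c'').$$
Proposition 5 transfers this strict inequality to the second restricted class. Taking $c=\max(c'+3,\,2c'')$ completes the proof. ∎
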